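# Weighted null space fitting (WNSF): A short proof of consistency and asymptotic efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted null space fitting (WNSF) turns a high-order ARX model into a state-space model by a fixed number of least-squares steps. The main theorem of He, Qin and Hjalmarsson states that the result is consistent and asymptotically as accurate as the prediction error method (PEM). This paper gives a short proof under the same assumptions. One argument covers open and closed loop, with one or several outputs. It shows that the normal equations of the two weighted steps together make the PEM gradient vanish to first order. Beyond elementary facts, it uses only Burkholder's inequality and the martingale central limit theorem. Exact examples show that two details of the original formulation must be corrected: a closed-form expression for the Cramér–Rao bound, and the separate weighting of outputs.

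## 1 Introduction

Linear state-space models are usually identified in one of two ways. The prediction error method (PEM) attains the Cramér–Rao lower bound (CRLB) for Gaussian noise [2], at the price of a non-convex search. Subspace methods need only linear algebra, but they are not known to attain the bound in general once inputs are present.

He, Qin and Hjalmarsson [1] proposed WNSF$_{\rm SS}$, which fits a high-order ARX (HOARX) model and reduces it by two ordinary and two weighted least-squares steps (OLS and WLS). Their main result [1, Theorems 5.1–5.4] is that the method is consistent and asymptotically efficient.

The purpose of this paper is a simpler proof, based on the following observation. The last step makes the fitting residual orthogonal to the derivatives of the model with respect to $B$ and $K$. These derivatives span the left null space of the Toeplitz matrix used in the other weighted step. Modulo that null space, the other step makes the residual orthogonal to the remaining derivatives. Orthogonality to all derivatives is the stationarity condition of PEM.

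### 1.1 Related Work

Efficient reduction of an over-parameterized model underlies asymptotic maximum likelihood [3] and indirect PEM [4]. Galrinho, Rojas and Hjalmarsson proved efficiency of WNSF for Box–Jenkins models [5], where the Toeplitz factor in the weighting is square. For a rectangular factor they developed a limit theorem for projections in $\mathcal H_2$ [6], building on [7]. The proof in [1], which is the closest earlier work, follows that route. A prototype of the algorithm appears in [8]. A recent alternative for Box–Jenkins models obtains efficiency from an explicit Gauss–Newton step [9].

Several ingredients below are classical. The duality between an observability matrix and the Toeplitz matrix of its characteristic polynomial is the basis of iterative quadratic maximum likelihood [10] and of null-space fitting [11]. In fixed dimension, efficiency of optimally weighted implicit equations belongs to the theory of asymptotic least squares [12]. Reducing a long autoregression to a martingale term follows [13–15]. The error formula used here for consistency is the one in [1, 5].

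### 1.2 Contributions

We prove almost sure consistency of all four estimates and joint asymptotic efficiency of the two weighted ones. No lemma of [1] is used, and the required HOARX theory is also proved here.

Three points in [1] need care.

1. The matrix inverted in Step 5 is singular at the true parameters. We show that it cancels from the estimate (Lemma 1), so the estimator needs no change.
2. The closed form for the CRLB in [1, Appendix C] is incorrect (Section 6.1). We prove the theorem with the actual bound, the PEM covariance of [1, Section 7.2].
3. With several outputs, efficiency holds when Step 3 weights all rows of the null-space equation jointly. The row-wise weighting in [1, Section 4.2] is consistent, but the efficiency claim is false for it (Section 6.2).

### 1.3 Structure

Section 2 lists the assumptions, and Sections 3 and 4 define the method. Section 5 states the theorems, and Section 6 gives the two examples. Section 7 compares the proofs, and Section 8 concludes. The theorems are proved in Appendices A and B, using the two textbook results in Appendix C.

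### 1.4 Notations

(1) $X^{[j]}$ is row $j$ of $X$, and $\mathrm{Vec}(X)$ is the row vector obtained by concatenating the rows. Parameter vectors are rows, and a Jacobian has one row per parameter. The norm $\|\cdot\|$ is Euclidean or spectral.

(2) We write $\|x\|_4=(\mathbb E\|x\|^4)^{1/4}$ and $\bar{\mathbb E}x_k=\lim N^{-1}\sum_{k=1}^N\mathbb Ex_k$. Convergence in distribution is denoted by $\Rightarrow$.

(3) Constants $c$ depend on neither the sample size $N$ nor the HOARX order $n$. We write $X=\mathcal O(f)$ if $\|X\|\le cf$, and $X\asymp I$ if $c^{-1}I\preceq X\preceq cI$. Both are meant for all large $N$, with probability one (w.p.1).

(4) An estimate of $\theta$ is written $\hat\theta$, and $\tilde\theta=\hat\theta-\theta$.

## 2 Preliminaries

The data are generated by

$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k,\tag{1}$$

with $n_x$ states and $n_y$ outputs. Put $A_K=A-KC$, $B_K=[B\ \ K]$ and $z_k=[u_k^\top\ y_k^\top]^\top$. Then

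$$y_k=\sum_{i\ge1}g_iz_{k-i}+e_k,\qquad g_i=CA_K^{i-1}B_K.\tag{2}$$

Signals are defined for all integers $k$. The proofs are unchanged if they vanish for $k\le0$. The assumptions are those of [1], with the definitions from [5, 15] written out.

**Assumption 2.1 (System).** The realization (1) is minimal, of known order, and has spectral radii $\rho(A)\le1$ and $\rho(A_K)<1$.

**Assumption 2.2 (Noise).** Given $\{e_j,u_j:j<k\}$, the innovation $e_k$ has mean zero and covariance $\sigma_e^2I$. Also $\sup_k\mathbb E\|e_k\|^{10}<\infty$.

**Assumption 2.3 (Input).** We have $u_k=-F_y(q)y_k+r_k$, where $q$ is the forward shift. With $s_k=[r_k^\top\ e_k^\top]^\top$, the following hold.

1. The reference $\{r_k\}$ is uniformly bounded and independent of $\{e_k\}$. For a non-random $\Gamma_r$ and $f_N=\sqrt{\log N/N}$,
$$\max_{0\le\tau\le N}\Big\|\frac1N\sum_{k=\tau+1}^Nr_kr_{k-\tau}^\top-\Gamma_r(\tau)\Big\|=\mathcal O(f_N).$$
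2. The spectrum $\Psi_r$ of $r$ has a causal, BIBO stable factor. In particular, it is bounded.
3. The closed loop satisfies $z_k=T(q)s_k=\sum_{j\ge0}T_js_{k-j}$ with $\sum_j\sqrt j\,\|T_j\|<\infty$.
4. $\sup_\omega\|F_y(e^{i\omega})\|<\infty$.
5. The spectrum $\Psi_s=\mathrm{diag}(\Psi_r,\sigma_e^2I)$ is bounded below by a positive multiple of $I$.

## 3 Weighted Null-Space Fitting

We first take one output and any number of inputs. In observer canonical form, $C=[1\ 0\cdots0]$, and $A_K$ has first column $-[a_1\cdots a_{n_x}]^\top$, ones on the superdiagonal and zeros elsewhere. The unknowns are

$$a=[a_{n_x}\cdots a_1],\qquad \eta=\mathrm{Vec}(B_K),\qquad\theta=[a\ \ \eta].$$

Trial values of $a$ and $\eta$ are written $\alpha$ and $\beta$. The vector $g=\mathrm{Vec}[g_1\cdots g_n]$ is linear in $B_K$, so the model and its Jacobian have the form

$$g(\alpha,\beta)=\beta\,\Phi(\alpha),\qquad J=\begin{bmatrix}D\\ \Phi\end{bmatrix},\qquad D=\frac{\partial g}{\partial\alpha}.\tag{3}$$

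For any $w=[w_1\cdots w_n]$ shaped like $g$, form the Hankel matrix with blocks $w_{l+t-1}$, where $1\le l\le n_x+1$ and $1\le t\le p=n-n_x$. Let $H(w)$ consist of its first $n_x$ rows. The product of $[\alpha\ \ 1]$ with the Hankel matrix is linear in $w$, and we write it as $w\mathcal K(\alpha)$. The definition and the Cayley–Hamilton theorem give

$$w\mathcal K(\alpha)=w\mathcal K(0)+\alpha H(w),\qquad \Phi(\alpha)\mathcal K(\alpha)=0.\tag{4}$$

Without arguments, $g,\Phi,D,J,\mathcal K$ and $H=H(g)$ denote true values. Differentiating $\eta\Phi(\alpha)\mathcal K(\alpha)=0$ at $\alpha=a$ gives

$$D\mathcal K=-H.\tag{5}$$

### 3.1 Multi-Step Least-Squares

Sums over $k$ run over $N$ consecutive instants, the first of which lies between $1$ and $n+1$. Let $\mathbf z_k=[z_{k-1}^\top\cdots z_{k-n}^\top]^\top$.

**Step 1 (HOARX Modeling).** Compute

$$R_n=\frac1N\sum_k\mathbf z_k\mathbf z_k^\top,\qquad \hat g=\mathrm{Vec}\Big(\frac1N\sum_ky_k\mathbf z_k^\top R_n^{-1}\Big).$$

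Put $R=I_{n_y}\otimes R_n$, $\hat H=H(\hat g)$ and $\Lambda(\alpha)=\mathcal K(\alpha)^\top R^{-1}\mathcal K(\alpha)$.

**Steps 2 and 3 (OLS and WLS for $A_K$).** Solve the linear equation

$$\hat g\,\mathcal K(\hat a)\,W\hat H^\top=0.\tag{6}$$

The choice $W=I$ gives $\hat a_{\rm ols}$, and $W=\Lambda(\hat a_{\rm ols})^{-1}$ gives $\hat a_{\rm wls}$.

**Steps 4 and 5 (OLS and WLS for $B_K$).** With $\hat\Phi=\Phi(\hat a_{\rm wls})$, solve

$$(\hat g-\hat\eta\hat\Phi)\,V\hat\Phi^\top=0.\tag{7}$$

The choice $V=I$ gives $\hat\eta_{\rm ols}$, and $V=(P^\top R^{-1}P)^{-1}$ gives $\hat\eta_{\rm wls}$. Here

$$P=I+\mathcal K(\hat a_{\rm wls})W\hat H^\top(\hat HW\hat H^\top)^{-1}\hat D,\tag{8}$$

where $W$ is the weighting of Step 3 and $\hat D=D(\hat a_{\rm wls},\hat\eta_{\rm ols})$.

These are the estimates of [1], where $D$ is written $\mathcal S_n(\boldsymbol a)(I_n\otimes B_K)$ and $P$ is $\mathcal K_n(\boldsymbol a,\boldsymbol\eta)$ evaluated at the estimates. At the true values, (5) gives $DP=0$. The weighting $V$ therefore cannot be analyzed by continuity. The next lemma removes it instead.

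**Lemma 1.** *If $P$ is invertible, then $\hat\eta_{\rm wls}$ solves (7) with $V=R$.*

*Proof.* By (6), $\hat gP=\hat g$. By (4), $\hat\Phi P=\hat\Phi$. Hence both factors $P^{-1}$ in $V=P^{-1}RP^{-\top}$ drop out of (7). ∎

If $P$ is singular, the formula in [1] is undefined, and we still take $V=R$. Appendix B.3 shows that a pseudo-inverse would serve equally well.

## 4 Extension to MIMO Systems

### 4.1 Canonical Parametrizations

Fix positive integers $\nu_1,\dots,\nu_{n_y}$ with sum $n_x$, and label the states by pairs $(j,l)$ with $1\le l\le\nu_j$. Now $\alpha=[\alpha^{[1]}\cdots\alpha^{[n_y]}]$ consists of $n_y$ rows of length $n_x$. Define $\bar A(\alpha)$ by letting row $(j,l)$ be the unit vector $(j,l+1)$ for $l<\nu_j$, and row $(j,\nu_j)$ be $-\alpha^{[j]}$.

For $n_y\ge2$, the canonical form of [1] is $A_K(\alpha)=\bar A(\alpha)$, up to the sign of $\alpha$, with $C^{[j]}$ the unit vector $(j,1)$. It is *admissible* if it represents the true system.

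Let $\Omega(\alpha)$ have rows $C^{[j]}A_K(\alpha)^{l-1}$. For any number of outputs,

$$\Omega(\alpha)\text{ is invertible},\qquad \Omega(\alpha)A_K(\alpha)=\bar A(\alpha)\Omega(\alpha).\tag{9}$$

Indeed, $\Omega=I$ for $n_y\ge2$. For $n_y=1$, $\Omega$ is unit lower triangular and the identity follows from the Cayley–Hamilton theorem.

### 4.2 The Null-Space Equation

As in [1], take $p=n-n_x+1$ when $n_y\ge2$. For $w=\mathrm{Vec}[w_1\cdots w_n]$ and $1\le t\le p+1$, let $X_t(w)$ be the matrix whose row $(j,l)$ is $w^{[j]}_{t+l-1}$. The matrix

$$[X_2\cdots X_{p+1}]-\bar A(\alpha)[X_1\cdots X_p]\tag{10}$$

vanishes outside the rows $(j,\nu_j)$. Let $w\mathcal K(\alpha)$ be the concatenation of these $n_y$ rows, and let $H(w)=I_{n_y}\otimes[X_1\cdots X_p]$. For $n_y=1$ this agrees with Section 3.

If $w$ is the Markov sequence of the model $(A_K(\alpha),B_K)$, then (9) gives

$$X_t(w)=\bar A(\alpha)^{t-1}\Omega(\alpha)B_K,\tag{11}$$

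so (10) vanishes. Thus (3)–(5), Steps 1–5 and Lemma 1 carry over as written.

We call $W=\Lambda(\hat a_{\rm ols})^{-1}$ the *joint* weighting. The *row-wise* weighting of [1, Section 4.2 and Appendix D] keeps only the $n_y$ diagonal blocks of $\Lambda(\hat a_{\rm ols})$ before inverting. The two coincide for one output.

With several outputs, the entries of $w_i^{[j]}$ with $p+\nu_j<i\le n$ do not occur in (10). Let the rows of $S$ be the unit vectors of these entries. Their number does not depend on $n$, and $S\mathcal K=0$. For one output $S$ is empty, and all terms containing it can be ignored.

## 5 Asymptotic Properties

**Assumption 5.1 (Order of HOARX).** The order $n=n(N)$ tends to infinity, $n^{4+\delta}/N\to0$ for some $\delta>0$, and $d(N)=\sum_{i>n}\|g_i\|=o(N^{-1/2})$.

Let $\psi_k$ be the Jacobian of the predictor $(\sum_{i\ge1}g_iz_{k-i})^\top$ with respect to $\theta$, at the true value, and put

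$$M=\bar{\mathbb E}\,\psi_k\psi_k^\top.\tag{12}$$

Then $\sigma_e^2M^{-1}$ is the asymptotic covariance of PEM, and it is the CRLB for Gaussian noise [2, Chapter 9]. Asymptotic efficiency means attaining this covariance.

Both theorems assume Assumptions 2.1–2.3 and 5.1 and an admissible canonical form. Admissibility is automatic for one output.

**Theorem 5.1.** *With either weighting, w.p.1 the estimates exist for all large $N$, and*

$$\hat a_{\rm ols}\to a,\qquad\hat a_{\rm wls}\to a,\qquad\hat\eta_{\rm ols}\to\eta,\qquad\hat\eta_{\rm wls}\to\eta.$$

*Proof.* See Appendix A. ∎

**Theorem 5.2.** *The matrix $M$ is positive definite. With the joint weighting, $\hat\theta=[\hat a_{\rm wls}\ \ \hat\eta_{\rm wls}]$ satisfies*

$$\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,\sigma_e^2M^{-1}).$$

*In particular, $\hat a_{\rm wls}$ and $\hat\eta_{\rm wls}$ are asymptotically efficient.*

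*Proof.* See Appendix B. ∎

**Remark 1.** The limit is joint, and $\hat A=\hat A_K+\hat KC$ is affine in $\hat\theta$. Hence $\hat A$ is efficient too.

## 6 Examples

The examples justify the corrections in Section 1.2 and are not used in the proofs. Both are in open loop, with standard Gaussian white noise and an input of independent, equally likely signs. Assumption 2.3(1) then follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.

### 6.1 A SISO System

Take $A=K=0$ and $B=C=1$. Then $\psi_k=[-u_{k-2},\ u_{k-1},\ u_{k-2}+e_{k-1}]^\top$, so

$$M=\begin{bmatrix}1&0&-1\\0&1&0\\-1&0&2\end{bmatrix},\qquad (M^{-1})_{11}=2.$$

The CRLB for $a$ is therefore $2$, whereas the integral formula for $M_{CR,\boldsymbol a}$ in [1, Appendix C] gives $1$. That formula is a diagonal block of the ARMAX information matrix, so it treats the other ARMAX coefficients as known.

### 6.2 A SIMO System

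Take $\nu_1=\nu_2=1$ and

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=0,\qquad C=I.$$

The system is minimal and in canonical form, and $x_k=[u_{k-2}\ \ u_{k-1}]^\top$. We show that the row-wise estimate of $(A_K)_{21}$ has asymptotic variance $2$, while the CRLB is $1$.

The five entries of $(x_{k-1},z_{k-1})$ are an invertible linear transformation of

$$\phi_k=[u_{k-1},\ u_{k-2},\ u_{k-3},\ e^{[1]}_{k-1},\ e^{[2]}_{k-1}]^\top,$$

which has covariance $I$. When $\lambda\phi_k$ is expressed through $(x_{k-1},z_{k-1})$, the coefficient of $x^{[1]}_{k-1}$ is $\lambda_3-\lambda_4$.

*The row-wise estimate.* Since $a^{[2]}=0$, formula (A.2) and Lemmas 2 and 3 give

$$\tilde a^{[2]}=-[\tilde g_2^{[2]}\cdots\tilde g_n^{[2]}]\,\Sigma G^\top(G\Sigma G^\top)^{-1}+o_p(N^{-1/2}).$$

Here $G=[g_1\cdots g_{n-1}]$, and $\Sigma^{-1}$ is the block of $R_n^{-1}$ belonging to lags $2,\dots,n$.

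By block inversion, $\Sigma$ is the sample covariance of the residuals of those lags after regression on $z_{k-1}$. There is no truncation error, so $[\tilde g_2^{[2]}\cdots\tilde g_n^{[2]}]\Sigma$ is the sample covariance of $e_k^{[2]}$ with the same residuals. Also, $G$ maps those lags to $x_{k-1}$.

Thus $-\tilde a^{[2]}$ is asymptotically the coefficient of $x_{k-1}$ in the regression of $e_k^{[2]}$ on $(x_{k-1},z_{k-1})$. In the coordinates $\lambda$, this regression has asymptotic covariance $I$. The variance of $\lambda_3-\lambda_4$ is $2$.

*The CRLB.* Perturb the two rows of $[A_K\ \ B_K]$ so that their actions on $(x_{k-1},z_{k-1})$ change by $\mu\phi_k$ and $\lambda\phi_k$. To first order, the two predictors change by $\mu\phi_k+\lambda\phi_{k-1}$ and $\lambda\phi_k$. Eliminating $\mu$ leaves the information form

$$\|\lambda\|^2+\min_\mu\mathbb E(\mu\phi_k+\lambda\phi_{k-1})^2=\lambda_1^2+\lambda_2^2+2(\lambda_3^2+\lambda_4^2+\lambda_5^2).$$

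The bound for $\lambda_3-\lambda_4$ is $\frac12+\frac12=1$. The row-wise estimate loses accuracy because it ignores correlation between equations, as in seemingly unrelated regressions [16].

## 7 Relations to Other Proofs

The proof in [1] has four separate parts, which are replaced as follows.

(1) *The HOARX step.* There it rests on the convergence theory of [15]. Here fourth-moment bounds and a central limit theorem in fixed dimension suffice.

(2) *Efficiency for $A_K$.* There the model is converted to ARMAX form, the matrices are written as frequency integrals, and the projection limit of [6] is invoked. Here this is replaced by (5) and the description of the left null space of $\mathcal K$. The limit of the weighted Gram matrix is never evaluated.

(3) *Efficiency for $B_K$.* There it is inferred from the approximate likelihood principle of [3]. Here Lemma 1 removes the weighting, and $A_K$ and $B_K$ are treated in one equation.

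(4) *Several outputs.* There the argument is by analogy. Here the same proof applies, with one extra term containing $S$.

## 8 Conclusion

WNSF$_{\rm SS}$ is efficient because its two weighted normal equations are, to first order, the stationarity equations of PEM. Proving this takes the identities (4) and (5), stability of $A_K$, and martingale estimates. With several outputs, Step 3 should use the joint weighting.

## Appendix A. Consistency of Steps 2–5

### A.1 Auxiliary Results

Put $\epsilon=\|\tilde g\|$ and $\Gamma_z(\tau)=\bar{\mathbb E}z_kz_{k-\tau}^\top$, and define $\Gamma_s$ likewise. Let $\bar R_n$ have blocks $\Gamma_z(j-i)$, $1\le i,j\le n$, and let $\bar R=I_{n_y}\otimes\bar R_n$.

**Lemma 2 (The HOARX step).**

*(a) $\|R-\bar R\|\to0$ w.p.1, and $R\asymp I$. Also $\Gamma_z(\tau)\to0$ as $|\tau|\to\infty$.*

*(b) $\epsilon\to0$ w.p.1, and $\sqrt N\epsilon^2\to0$ in probability.*

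*(c) Let $U=U_N$ be non-random, with a fixed number of rows of bounded $\ell^1$ norm. If $U\bar RU^\top\to\Sigma$, then $\sqrt N\,\tilde gRU^\top\Rightarrow\mathcal N(0,\sigma_e^2\Sigma)$.*

*Proof.* Condition on $\{r_k\}$. By independence, Assumption 2.2 still holds given the past of $e$. No limit below depends on the realization of $r$, so the conclusions also hold unconditionally. Since $\sum\|T_j\|<\infty$, the eighth moments of $z_k$ are bounded.

(a) Fix $i,j\ge0$. Each entry of $s_{k-i}s_{k-j}^\top-\mathbb Es_{k-i}s_{k-j}^\top$ is a martingale difference in $k$, for a suitably shifted filtration. Its fourth moments are bounded uniformly in $i,j,k$. By Lemma 4, its average over $k$ has $L^4$ norm at most $cN^{-1/2}$. Summing against the $T_j$ gives the same bound for each of the $\mathcal O(n^2)$ entries of $R_n-\mathbb ER_n$. Hence

$$\mathbb E\|R_n-\mathbb ER_n\|^4\le cn^4/N^2.$$

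This is summable in $N$ by Assumption 5.1, so $\|R_n-\mathbb ER_n\|\to0$ w.p.1 by Borel–Cantelli.

For the mean, moving the summation window to that of Assumption 2.3(1) changes at most $c(n+i+j)$ bounded terms. Therefore

$$\Big\|\frac1N\sum_k\mathbb Es_{k-i}s_{k-j}^\top-\Gamma_s(j-i)\Big\|\le cf_N+c\min\Big\{1,\frac{n+i+j}N\Big\}.$$

Use $\min\{1,x\}\le\sqrt x$ and $\sum\sqrt j\,\|T_j\|<\infty$. Each block of $\mathbb ER_n-\bar R_n$ is then $\mathcal O(f_N+\sqrt{n/N})$, uniformly. The whole matrix is thus $\mathcal O(nf_N+\sqrt{n^3/N})$, which tends to zero.

The $\Gamma_z(\tau)$ are the Fourier coefficients of the bounded function $T\Psi_sT^*$, so they tend to zero. The relations $r=u+F_yy$ and $e=y-C(qI-A_K)^{-1}B_Kz$ show that $T^{-1}$ is bounded on the unit circle. Hence $T\Psi_sT^*$ is also bounded below. Parseval's identity gives $\bar R\asymp I$, and so $R\asymp I$.

(b) Let $t_k=\sum_{i>n}g_iz_{k-i}$ and $\Delta^2=N^{-1}\sum_k\|t_k\|^2$. By (2), the Cauchy–Schwarz inequality and (a),

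$$\tilde gR=\frac1N\sum_k\mathrm{Vec}\big((e_k+t_k)\mathbf z_k^\top\big)=\xi+\mathcal O(\Delta),\qquad \xi=\frac1N\sum_k\mathrm{Vec}(e_k\mathbf z_k^\top).\tag{A.1}$$

Lemma 4, applied to each entry, gives $\|\xi\|_4\le c\sqrt{n/N}$. Minkowski's inequality gives $\|\Delta\|_4\le c\,d(N)=o(N^{-1/2})$. The fourth powers of both bounds are summable, so $\epsilon\to0$ w.p.1. Moreover, $\sqrt N\epsilon^2=O_p(n/\sqrt N)=o_p(1)$.

(c) By (A.1), it suffices to treat $\sqrt N\xi U^\top$. This is a sum of $N$ martingale differences with fourth moments at most $cN^{-2}$. Their conditional covariances sum to $\sigma_e^2URU^\top$, which tends to $\sigma_e^2\Sigma$ by (a). Apply Lemma 5. ∎

**Lemma 3 (The null space).**

*(a) $H(\cdot)$, $\mathcal K(\cdot)$, $\Phi(\cdot)$ and $J(\cdot)$ are bounded and Lipschitz near the true values, uniformly in $n$.*

*(b) If $w\mathcal K=0$, then $w=\beta\Phi+\mu S$ for some $\beta,\mu$ with $\|\beta\|\le c\|w\|$.*

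*(c) Each of $\mathcal K^\top\mathcal K$, $HH^\top$, $\Phi\Phi^\top$ and $JJ^\top$ is $\asymp I$.*

*Proof.* (a) Each entry of $w$ occurs a bounded number of times in $H(w)$ and in (10), which settles $H$ and $\mathcal K$. For $\alpha$ near $a$, the matrices $A_K(\alpha)$ are uniform contractions in one fixed norm. Hence $CA_K(\alpha)^{i-1}$ and its first two derivatives decay exponentially in $i$, uniformly in $\alpha$. This settles $\Phi$ and $J$.

(b) By (10), $X_t(w)=\bar A(a)^{t-1}X_1(w)$. Take $\beta=\mathrm{Vec}(\Omega(a)^{-1}X_1(w))$. By (11), $X_t(w-\beta\Phi)=0$ for every $t$, so $w-\beta\Phi$ lies in the row space of $S$.

(c) The upper bounds follow from (a). For a given row $b$, the equation $w\mathcal K=b$ is the recursion

$$X_{t+1}=\bar A(a)X_t+b_t,$$

where $b_t$ carries the corresponding entries of $b$ in the rows $(j,\nu_j)$ and is zero elsewhere. Each step defines the new entries $w^{[j]}_{t+\nu_j}$. Start from $X_1=0$ and set $wS^\top=0$. Since $\bar A(a)$ is stable by (9), the solution has $\|w\|\le c\|b\|$. Therefore

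$$\|b\|^2=w\mathcal Kb^\top\le c\|b\|\,\|\mathcal Kb^\top\|,$$

which is the lower bound for $\mathcal K^\top\mathcal K$.

Increasing $n$ only adds columns to $H$, $\Phi$ and $J$, so it remains to check full row rank at $n=2n_x$. For $H$, this follows from (11), because $(A_K,B_K)$ inherits controllability from $(A,[B\ \ K])$. For $\Phi$, use (11) with $t=1$. Finally, if $\alpha D+\beta\Phi=0$, multiplying by $\mathcal K$ gives $\alpha H=0$. Thus $\alpha=0$, and then $\beta=0$. ∎

### A.2 Proof of Theorem 5.1

By (4), $\hat g\mathcal K(\hat a)=\tilde g\mathcal K+\tilde a\hat H$. Lemmas 2 and 3 give $\hat H=H+\mathcal O(\epsilon)$ and $\hat H\hat H^\top\asymp I$. So for any $W\asymp I$, equation (6) has a unique solution, and

$$\tilde a=-\tilde g\mathcal KW\hat H^\top(\hat HW\hat H^\top)^{-1}=\mathcal O(\epsilon).\tag{A.2}$$

This covers Step 2. It follows that $\Lambda(\hat a_{\rm ols})=\Lambda+\mathcal O(\epsilon)$, where $\Lambda=\mathcal K^\top R^{-1}\mathcal K\asymp I$. Both weightings in Step 3 are therefore $\asymp I$, and (A.2) covers that step too.

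Now $\hat\Phi=\Phi+\mathcal O(\epsilon)$. By Lemma 1, Steps 4 and 5 solve (7) with $V=I$ and $V=R$. In both cases

$$\tilde\eta=(\hat g-\eta\hat\Phi)V\hat\Phi^\top(\hat\Phi V\hat\Phi^\top)^{-1}=\mathcal O(\epsilon).\tag{A.3}$$

Since $\epsilon\to0$ w.p.1, the theorem follows. ∎

## Appendix B. Asymptotic Efficiency of Steps 3 and 5

### B.1 Auxiliary Results (the Cramér–Rao Lower Bound)

Entry $(l,m)$ of $M$ is the absolutely convergent sum

$$\sum_{i,j\ge1}\mathrm{trace}\big(\partial_lg_i\,\Gamma_z(j-i)\,\partial_mg_j^\top\big).$$

The same sum over $i,j\le n$ is the corresponding entry of $J\bar RJ^\top$.

Each entry of $J\bar RS^\top$ is at most $\sum_i\|\partial_lg_i\|\,\|\Gamma_z(j-i)\|$ in modulus, for some $l$ and some lag $j>n-n_x$. This tends to zero by dominated convergence. Lemma 2(a) now gives

$$JRJ^\top\to M,\qquad\gamma:=\|JRS^\top\|\to0\qquad\text{w.p.1}.\tag{B.1}$$

Since $R\asymp I$ and $JJ^\top\asymp I$, the matrix $M$ is positive definite.

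### B.2 Proof of Theorem 5.2

Consider the final residual $v=\hat g-g(\hat\theta)$. By (A.2), (A.3) and Lemma 3(a),

$$v=\tilde g-\tilde\theta J+\mathcal O(\epsilon^2)=\mathcal O(\epsilon).\tag{B.2}$$

Since $g(\hat\theta)\mathcal K(\hat a_{\rm wls})=0$, equation (6) and Lemma 1 read

$$v\,\mathcal K(\hat a_{\rm wls})W\hat H^\top=0,\qquad vR\hat\Phi^\top=0.$$

Replace $\mathcal K(\hat a_{\rm wls}),W,\hat H,\hat\Phi$ by $\mathcal K,\Lambda^{-1},H,\Phi$. Each changes by $\mathcal O(\epsilon)$, so

$$vRZ^\top=\mathcal O(\epsilon^2),\qquad vR\Phi^\top=\mathcal O(\epsilon^2),\qquad\text{where } Z=H\Lambda^{-1}\mathcal K^\top R^{-1}.\tag{B.3}$$

The definition of $\Lambda$ gives $Z\mathcal K=H$. Together with (5), this yields the central identity

$$(Z+D)\,\mathcal K=0.$$

By Lemma 3(b), applied to each row,

$$Z+D=Q_1\Phi+Q_2S,\qquad Q_1=\mathcal O(1).\tag{B.4}$$

Multiply (B.4) by $RS^\top$. Since $S\mathcal K=0$, we have $ZRS^\top=0$, and hence $Q_2\,SRS^\top=(D-Q_1\Phi)RS^\top$. As $SRS^\top\asymp I$, it follows that $Q_2=\mathcal O(\gamma)$.

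Solving (B.4) for $D$ and using (B.3), we find that $v$ is nearly orthogonal to the whole Jacobian:

$$vRJ^\top=\mathcal O\big(\epsilon^2+\gamma\|vRS^\top\|\big).\tag{B.5}$$

The matrix $S\bar RS^\top$ does not depend on $n$, because $\bar R_n$ is block Toeplitz. Lemma 2(c) with $U=S$ therefore gives $\sqrt N\tilde gRS^\top=O_p(1)$. Insert (B.2) in (B.5), and use $\gamma\to0$ and $\sqrt N\epsilon^2=o_p(1)$. The result is

$$\sqrt N\,\tilde\theta\,JRJ^\top=\sqrt N\,\tilde gRJ^\top+o_p(1)\big(1+\sqrt N\|\tilde\theta\|\big).$$

By Lemma 2(c) with $U=J$, the first term on the right converges in distribution to $\mathcal N(0,\sigma_e^2M)$. Since $JRJ^\top\to M\succ0$, we obtain first $\sqrt N\tilde\theta=O_p(1)$, and then

$$\sqrt N\,\tilde\theta=\sqrt N\,\tilde gRJ^\top M^{-1}+o_p(1)\Rightarrow\mathcal N(0,\sigma_e^2M^{-1}).\qquad∎$$

### B.3 A Pseudo-Inverse in Step 5

Both theorems remain true if Step 5 uses $V=(P^\top R^{-1}P)^\dagger$. Every $w=\hat g-\beta\hat\Phi$ satisfies $wP=w$. The formula for the orthogonal projector onto the range of $R^{-1/2}P$ then gives

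$$wVw^\top=\min_{w'P=0}\|(w-w')R^{1/2}\|^2.$$

By (8), every such $w'$ lies in the row space of $\hat D$. Put $\hat J=[\hat D^\top\ \hat\Phi^\top]^\top=J+\mathcal O(\epsilon)$. The new estimate differs from $\hat\eta_{\rm wls}$ by the $\eta$-part of a vector $h$ that minimizes $\|(v-h\hat J)R^{1/2}\|$ over a linear subspace.

Consequently $h\hat JR\hat J^\top h^\top=vR\hat J^\top h^\top$, and so $h=\mathcal O(\|vRJ^\top\|+\epsilon^2)$. This is $\mathcal O(\epsilon)$ for either weighting. For the joint weighting it is $o_p(N^{-1/2})$, by (B.5) and the bounds that follow it.

## Appendix C. Technical Lemmas

**Lemma 4** (Burkholder's inequality [17, Theorem 2.10], combined with Minkowski's inequality). *There is an absolute constant $c$ such that scalar martingale differences $m_1,\dots,m_N$ satisfy*

$$\Big\|\sum_km_k\Big\|_4\le c\sqrt N\max_k\|m_k\|_4.$$

**Lemma 5** (Martingale central limit theorem [17, Corollary 3.1 and the remarks following it], combined with the Cramér–Wold device). *For each $N$, let $m_{N,1},\dots,m_{N,N}$ be martingale differences of a fixed dimension. Suppose that $\sum_k\mathbb E\|m_{N,k}\|^4\to0$, and that the sum of their conditional covariances converges in probability to a non-random matrix $\Sigma$. Then $\sum_km_{N,k}\Rightarrow\mathcal N(0,\Sigma)$.*
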